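# A RADIUS–DEPTH TRADE-OFF FOR CONVEX CERTIFICATES OF LOGICAL COMPUTATION IN SINGLE-RESIDUAL TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One neuron can test the $m$ premises of a Horn rule, but the test survives only perturbations of order $1/m$. We determine how much of this loss is unavoidable. Our networks act on one bounded residual vector through feed-forward sublayers, RMS normalization, and attention over that vector and input-independent caches. Our certificates consist of convex sets that absorb a perturbation of radius $r$ in every mutable coordinate after every sublayer. Suppose the number of units and the magnitude of their contributions are polynomial, and the head dimension is polylogarithmic. We prove that $L$ certified sublayers then compute only Boolean functions of block sensitivity at most $(\mathrm{polylog}/r^2)^L$, whatever the activations and intermediate representations. An RMS–SiLU construction matches the bound. In this model, the best radius for a rule with $m$ premises is $m^{-1/(2L)}$ up to polylogarithmic factors, and constant radius takes $\Theta(\log m/\log\log m)$ sublayers. At constant depth, small constant radius, and quasipolynomial size, the model computes exactly the functions of polylogarithmic decision-tree depth.

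## 1 INTRODUCTION

A network can evaluate a logical rule exactly on ideal activations and lose the answer when those activations move slightly. Constructions intended for long computations therefore pull their states back toward discrete codes (Omlin & Giles, 1996; Wei et al., 2022; Giannou et al., 2023). Anonymous (2026), which we call the *source paper*, turns this correction into a certificate for Horn deduction. Its seven Transformer blocks map a box around each logical state into the box around its successor. The boxes have radius $r_{\rm sh}=1/(64(B_{\rm src}+1))$, where $B_{\rm src}$ exceeds the largest number of premises in a rule. This radius is independent of the horizon, but it shrinks as rules grow. We ask how large it can be made by changing the weights, the representation, and the certified sets.

The closest limitation is due to Zhang et al. (2022). They show that networks with norm-bounded affine layers and 1-Lipschitz coordinatewise activations have Lipschitz-certified radius at most $1/(2m)$ on a conjunction of $m$ bits. Their hypothesis excludes the high gains used for error correction. The sensitivity bounds of Hahn & Rofin (2024) likewise depend on parameter norms and on the blow-up of normalization. For convex certification with perturbations at the input alone, Mao et al. (2026) show that every continuous piecewise linear function has a network whose range is bounded exactly by a layerwise relaxation.

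Other lower bounds concern different resources. Analog noise limits the memory of a recurrent network (Maass & Orponen, 1998). Computing the maximum exactly, or to high accuracy, requires large width at small depth (Safran et al., 2024; Safran, 2026). Without noise, superpolynomial size bounds beyond a small constant depth meet barriers from threshold circuits (Vardi & Shamir, 2020). We know of no earlier bound that forces growing depth for a conjunction while allowing polynomially wide layers and unrestricted gains.

This paper makes three contributions, all for the bounded residuals and convex certificates of Section 2. **First**, we show that each sublayer contributes a factor of at most $r^{-2}$ to block sensitivity, up to a polynomial in the head dimension and $\log(\text{size}/r)$. **Second**, we attain this rate for conjunctions. This determines the optimal exponent of the radius at every fixed depth. It also improves the source radius quadratically for bounded predicate arity, with the same seven blocks and polynomially more units. **Third**, we derive depth lower bounds for Horn queries, including reachability, and characterize what constant depth can compute. No complexity assumption is used.

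Several ideas are borrowed. The layer-by-layer induction follows the plan of switching-lemma arguments (Håstad, 1986). Our extrapolation step is the polynomial method for OR (Nisan & Szegedy, 1994), with square nodes as in Špalek (2008). Smoothing at a locally measured scale is related to the mollifiers of Kane (2011). The relation $mr^2\approx1$ also appears in lower bounds for sketching the maximum norm (Saks & Sun, 2002; Bar-Yossef et al., 2004). The new ingredient is an invariant that passes through arbitrary real-valued hidden states, maintained by noise built from the network's own states on other inputs.

## 2 RESIDUAL SUBLAYERS AND CONVEX CERTIFICATES

**Sublayers.** The state is a vector $x\in[-3,3]^D$ of mutable coordinates. Protected coordinates and cache entries must be independent of the input and are treated as parameters. Write $\mathbb B_r=[-r,r]^D$, and let $\|\cdot\|$ be the Euclidean norm. A *sublayer* of *size* $S\ge\max\{2,D\}$ and *read dimension* $h\ge1$ is a map each of whose coordinates is a sum of at most $S$ terms

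$$\phi(Wx,\|x\|^2),\qquad W\in\mathbb R^{h\times D},\quad \phi\text{ Borel},\quad|\phi|\le S.\tag{1}$$

Both $W$ and $\phi$ may vary between terms and are otherwise unrestricted.

A skip connection is one term. A hidden unit behind RMS normalization is one term with $h=1$, and a gated unit has $h=2$. A head of dimension $d_{\rm head}$ that attends to the live residual and any number of fixed cache positions has $h=2d_{\rm head}+1$. Indeed, its contribution to one coordinate is determined by its query, its live key, one projected value, and the norm. Only the magnitude of each contribution on the cube is charged to $S$, so the attention temperature is arbitrary.

**Certificates.** Let $F_1,\dots,F_L$ be sublayers, possibly sharing weights, and let $f:\{0,1\}^n\to\{0,1\}$. A *convex certificate for $f$ with slack* $r\in(0,1/2]$ is a family of closed convex sets $C_0(k),\dots,C_L(k)$ with the following properties for every input $k$.

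1. $C_0(k)$ contains an initial state $\chi(k)$. Each coordinate of the map $\chi$ depends on at most one input bit.
2. Each $C_\ell(k)+\mathbb B_r$ lies in $[-3,3]^D$, and
$$F_\ell\big(C_{\ell-1}(k)+\mathbb B_r\big)\subseteq C_\ell(k)\qquad(1\le\ell\le L).\tag{2}$$
3. A fixed coordinate $q$ satisfies $(2f(k)-1)x_q\ge1/2$ on $C_L(k)$.

The sets may be boxes, polytopes, or exact convex hulls of images. They need neither a short description nor a logical interpretation. The seven blocks of the source paper have eight nontrivial sublayers, read dimension at most three, and slack $r_{\rm sh}/4$ (Appendix C.2).

**Block sensitivity.** The quantity $\mathrm{bs}(f)$ is the largest $m$ for which some input has $m$ disjoint sets of bits, each of which changes $f$ when flipped.

## 3 BLOCK SENSITIVITY OF CERTIFIED COMPUTATION

**Theorem 1 (Radius–depth trade-off).** *There is an absolute constant $c_0$ with the following property. Suppose $L$ sublayers of size $S$ and read dimension $h$ have a convex certificate for $f$ with slack $r$. Then, with $d=\lceil c_0h\log(S/r)\rceil$,*

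$$\mathrm{bs}(f)\le d^{13}\left(\frac{d^{24}}{r^2}\right)^{L}.\tag{3}$$

We have not optimized the powers of $d$. We take $c_0$ large enough that $d\ge1600$.

One sublayer can clean $m$ bits and add them, so an argument that considers only single flips cannot prove (3). The obstruction is that the sum must remain bounded when many bits flip. We therefore measure how a state responds to several random groups of flips.

### 3.1 Smoothness under random batches

Fix an input with $m=\mathrm{bs}(f)\ge1$ disjoint sensitive sets. For $T\subseteq[m]$, let $k^T$ be obtained by flipping the sets indexed by $T$. A *batch of size $s$* is the set of values of $s$ independent uniform draws from $[m]$. For a function $Y$ on subsets of $[m]$, put

$$\Delta_uY(T)=Y(T\cup u)-Y(T).$$

These operators commute. Given independent batches $u_1,\dots,u_d$ and $B\subseteq[d]$, write $\Delta_B=\prod_{i\in B}\Delta_{u_i}$ and $u_B=\bigcup_{i\in B}u_i$. Call $Y$ *$(M,\eta)$-smooth* if

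$$\|\Delta_{[d]}Y(T)\|_{L^2}\le\eta\prod_{i=1}^d\sqrt{s_i/M}\tag{4}$$

for every $T$ and all batch sizes $1\le s_i\le M$. The $L^2$ norm is over the batches. Control of the $d$th difference gives control of all lower differences.

**Lemma 2 (Interpolation of differences).** *For $M\ge d^6$ there is a distribution $\nu$ on subsets of $[m]$ with the following property. Put $\sigma_T(Y)^2=\mathbb E_{U\sim\nu}Y(T\cup U)^2$. If $Y$ is $(M,\eta)$-smooth, $\varnothing\ne B\subseteq[d]$, and $1\le s_i\le M/d^6$ for $i\in B$, then for every $T$,*

$$\Big(\mathbb E\big[(\Delta_BY(T))^2+\sigma_T(\Delta_BY)^2\big]\Big)^{1/2}\le\big(\sigma_T(Y)+2^{-d}\eta\big)\epsilon_B,\qquad \epsilon_B=\prod_{i\in B}\Big(d^6\sqrt{s_i/M}\Big).\tag{5}$$

The proof is in Appendix A.

### 3.2 Propagation through the certified sets

A *selection at boundary $\ell$* is a map $y$ with $y(T)\in C_\ell(k^T)+\mathbb B_{r/2}$ for all $T$. It has *scale $M$* if every coordinate is $(M,1)$-smooth.

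**Proposition 3 (Cost of one sublayer).** *Under the hypotheses of Theorem 1, suppose $D\ge4d$. If boundary $\ell-1$ has a selection of scale $M$, then boundary $\ell$ has a selection of scale $Mr^2/d^{24}$.*

We perturb $y(T)$ by a Gaussian combination of the states $y(T\cup U)$, weighted by $\nu$. Because the states are bounded, this noise fits within the slack with high probability. By Lemma 2, it hides the effect of small batches on each linear read. Convexity then allows us to average the outputs. Appendix B gives the proof.

*Proof of Theorem 1.* The value $f(k)$ is determined by $\chi(k)$, which depends on at most $D$ bits. Thus $m\le D$, and we may assume $D\ge4d$.

Each coordinate of $y(T)=\chi(k^T)$ has the form $a+a'\mathbf 1\{j\in T\}$ with $|a'|\le6$. Its $d$th difference has magnitude at most $6\prod_i\mathbf 1\{j\in u_i\}$, and hence $L^2$ norm at most $6\prod_i\sqrt{s_i/m}$. This selection has scale $m/2$. Proposition 3 gives a terminal selection of scale $M_L=(m/2)(r^2/d^{24})^L$.

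Let $Y$ be its coordinate $q$. Then $|Y|\le3$, and the terminal margin gives $|Y(\{j\})-Y(\varnothing)|\ge1/2$ for every $j$. If $M_L\ge d^6$, apply (5) with one batch of size one to obtain $1/2\le4d^6/\sqrt{M_L}$. In either case $M_L\le64d^{12}$, which implies (3). □

## 4 MATCHING RADII FROM PERIODIC PREMISE TESTS

An affine test accumulates the errors of its premises to first order. A product of cosines is flat where all premises hold, so it accumulates only their squares.

**Lemma 4 (Boolean stages with square-root radius).** *Let $b,t\ge1$ be integers and $0<r\le1/(8\sqrt b)$. Suppose each coordinate of $\Psi:\{\pm1\}^D\to\{\pm1\}^D$ has a decision tree of depth at most $t$ whose queries are conjunctions of at most $b$ literals. Then one residual feed-forward sublayer, with RMS normalization, SiLU, and one protected coordinate, satisfies*

$$F(z+\mathbb B_r)\subseteq\Psi(z)+\mathbb B_{r/16}\qquad(z\in\{\pm1\}^D).\tag{6}$$

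*It has $D\,(t/r)^{O(t)}$ nonzero weights, each of magnitude $(t/r)^{O(t)}$.*

Appendix C.1 gives the construction. A certificate for the rule $p_1\wedge\dots\wedge p_m\to q$ means a certificate for its updated head bit $k_q\vee\bigwedge_ik_{p_i}$.

**Theorem 5 (Optimal slack for one rule).** *Fix a sufficiently large constant $C$. Consider convex certificates for a rule with $m\ge3$ premises, in networks of read dimension at most $(\log m)^C$.*

*(a) With size at most $m^C$ and $1\le L\le\log_2m$ sublayers, the supremum $r^*$ of attainable slacks satisfies*

$$\tfrac1{13}\,m^{-1/(2L)}\le r^*\le(\log m)^{O(1)}\,m^{-1/(2L)}.$$

*(b) With size at most $m^C$ and fixed slack $r\le1/9$, the least number of sublayers is $\Theta(\log m/\log\log m)$.*

*(c) With fixed $L$ and fixed slack $r\le1/9$, the least size is $\exp(m^{\Theta(1/L)})$ as $m\to\infty$.*

*The constructions use RMS–SiLU feed-forward sublayers and boxes. They retain all facts and reset their temporary coordinates, so they can be repeated indefinitely.*

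*Proof.* The updated head has block sensitivity at least $m$. Theorem 1 therefore gives $r\le d^{19}m^{-1/(2L)}$. In (a) we may assume $r\ge1/m$, so $d=(\log m)^{O(1)}$. For fixed $r$, the same inequality gives $m\le d^{O(L)}$, which yields the lower bounds in (b) and (c).

For the constructions, arrange the premises in a tree of conjunctions with $L$ levels and fan-in $g=\lceil m^{1/L}\rceil\le2m^{1/L}$. Use $O(m)$ signed coordinates. Sublayer $\ell$ writes level $\ell$ and copies the other bits. The last sublayer takes the disjunction of the root with the old head and resets the temporary bits. By (6), boxes of radius $r/16$ around these codes form a certificate with slack $15r/16$.

For (a), apply Lemma 4 with $b=g$, $t=2$, and $r=1/(8\sqrt g)$. For (b) and (c), use $b=1$, $t=g+1$, and $r=1/8$. The size is then $m^{O(1)}g^{O(g)}$, which proves (c). It is polynomial when $g=O(\sqrt{\log m})$, and this holds for some $L=O(\log m/\log\log m)$. □

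The source paper sets $B_{\rm src}=R+v+m+a_{\max}+3$. Here $R$ counts rules, while $v$, $m$, and $a_{\max}$ bound variables per rule, premises per rule, and predicate arity.

**Corollary 6 (Larger boxes for the seven blocks).** *The box inclusions of Theorem 5 of the source paper can be achieved with radius*

$$\frac1{64\big(\max\{a_{\max},\lceil\sqrt{B_{\rm src}}\rceil\}+1\big)},$$

*using the same registers, the same number of heads, and seven blocks. The bound on nonzero parameters grows by a factor $B_{\rm src}^{O(1)}$.*

The proof is in Appendix C.2.

## 5 LOGICAL AND COMPUTATIONAL CONSEQUENCES

Theorem 1 concerns the function computed, so it applies to every evaluation strategy for a Horn query. The minimal premise supports and deletions studied in the source paper supply sensitive inputs.

**Corollary 7 (Depth from supports and deletions).** *Suppose $L$ sublayers decide a ground Horn query on all subsets of its possible input facts, with a convex certificate of slack $r$. If the query has an inclusion-minimal support of size $w$, or an inclusion-minimal deletion of size $w$ that destroys an entailment, then $w\le d^{13}(d^{24}/r^2)^L$.*

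*In particular, consider directed reachability on $c$ constants, with polynomial size and polylogarithmic read dimension. Then $r\le(\log c)^{O(1)}c^{-1/L}$, and constant slack requires $L=\Omega(\log c/\log\log c)$.*

*Proof.* Removing any fact of a minimal support changes the answer. So does restoring any fact of a minimal deletion. For reachability, start from the complete directed graph and delete all edges leaving the source side of a balanced cut that separates the queried pair. This deletion is minimal and has size $\lfloor c^2/4\rfloor$. □

**Corollary 8 (Collapse of constant depth).** *For a family $f_n:\{0,1\}^n\to\{0,1\}$, the following are equivalent.*

1. *It has convex certificates with constantly many sublayers, size $\exp(\mathrm{polylog}\,n)$, read dimension $\mathrm{polylog}\,n$, and slack $1/\mathrm{polylog}\,n$.*
2. *It has decision trees of depth $\mathrm{polylog}\,n$.*
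3. *It has box certificates with one RMS–SiLU sublayer, size $\exp(\mathrm{polylog}\,n)$, and slack $1/9$.*

*Proof.* Every total Boolean function has a decision tree of depth at most $\mathrm{bs}(f)^3$ (Beals et al., 2001). Hence Theorem 1 shows that the first statement implies the second. Lemma 4 with $b=1$ and $r=1/8$ gives the third, which is a special case of the first. □

## 6 SCOPE AND CONCLUSION

The lower bound needs both range and slack at every sublayer. One sublayer can overwrite a temporary coordinate with $\sum_i\max\{0,-x_i\}$, and a second can threshold it. This computes a conjunction with constant slack and range of order $m$. Dividing the sum by $m$ restores the range but leaves slack of order $1/m$ at the middle boundary. Accordingly, (3) does not cover certificates that omit the boundary between attention and feed-forward operations. The source theorem is stated only at block boundaries, although its construction also has slack inside each block.

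Polynomial dependence on the read dimension is also necessary. Take a head of dimension $m$ with query $-\kappa x$, cached keys $e_1,\dots,e_m$ of value $-1$, and a zero key of value $1$. For large $\kappa$, it computes a conjunction with constant slack. We make no claim about attention across many input-dependent tokens. Whether convexity can be dropped remains open.

Within these limits, the exponent of the radius is determined. At polynomial size and polylogarithmic head dimension, a sublayer can combine about $r^{-2}$ premises, and no intermediate representation improves this by more than polylogarithmic factors.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

The proofs omitted above appear in Appendices A–C. No claim depends on an experiment.

## A INTERPOLATION OF DIFFERENCES

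Put $N=\lfloor M/(8d^5)\rfloor\ge M/(16d^5)$ and $N_1=3d^3N$. Let $\nu$ be the law of a batch whose size $s\ge0$ has probability proportional to $e^{-s/N_1}$. We repeatedly use the fact that a union of independent batches is a batch whose size is the sum of their sizes.

### A.1 Averaging over a larger batch

Let $v$ and $v'$ be batches with sizes uniform on $\{N,\dots,2N-1\}$ and $\{N,\dots,3N-1\}$, respectively.

**Lemma 9 (Hiding one batch).** *For any real function $Z$ on subsets of $[m]$ and an independent batch $u$ of size $1\le s\le N$,*

$$\mathbb E_u\big(\mathbb E_v\Delta_uZ(v)\big)^2\le\frac{6s}N\,\mathbb EZ(v')^2.$$

*Proof.* Write $v_j$ for a batch of size $j$, and put $\Sigma=\sum_{j=N}^{3N-1}\mathbb EZ(v_j)^2=2N\,\mathbb EZ(v')^2$. The mean of $\mathbb E_v\Delta_uZ(v)$ telescopes to $1/N$ times a signed sum of $2s$ terms $\mathbb EZ(v_j)$, with distinct indices in this range. Its square is at most $2s\Sigma/N^2$.

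For $j\ge N$, a batch of size $j+s$ contains at least $N/s$ disjoint groups of $s$ draws. The centered conditional expectations of $Z(v_{j+s})$ given these groups are orthogonal and identically distributed. Bessel's inequality gives

$$\operatorname{Var}_u\mathbb E[Z(v_j\cup u)\mid u]\le(s/N)\,\mathbb EZ(v_{j+s})^2.$$

By convexity, the variance of $\mathbb E_v\Delta_uZ(v)$ is at most $s\Sigma/N^2$. Adding the two bounds proves the claim. □

### A.2 Proof of Lemma 2

Let $b=|B|$. If $b=d$, the claim follows directly from (4). Assume $p=d-b\ge1$, note that $s_i\le N$, and put $\alpha=\prod_{i\in B}\sqrt{6s_i/N}$.

Let $U$ be either the empty set or a sample from $\nu$. These two choices will bound the two terms in (5). Let $w_1,w_2,\dots$ be independent, each a union of $b$ independent copies of $v$. Define

$$\varphi(j)=\mathbb E_{w_1,\dots,w_j}\,\Delta_BY(T\cup U\cup w_1\cup\dots\cup w_j),$$

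as an element of the $L^2$ space of $U$ and $(u_i)_{i\in B}$. We must bound $\|\varphi(0)\|$.

**Positive indices.** Let $1\le j\le d^2$. Use Jensen's inequality for $w_2,\dots,w_j$. Then apply Lemma 9 successively, pairing each $u_i$ with a different copy of $v$ in $w_1$. This gives

$$\|\varphi(j)\|^2\le\alpha^2\,\mathbb EY(T\cup U\cup v^*)^2,$$

where $v^*$ is a batch of random size at most $N_1$, and each size has probability at most $1/(2N)$.

Under $\nu$, each size at most $N_1$ has probability at least $1/(2eN_1)$. Thus, if $U$ is empty, the last expectation is at most $9d^3\sigma_T(Y)^2$. If $U\sim\nu$, adding at most $N_1$ draws multiplies each size probability by at most $e$. In both cases,

$$\|\varphi(j)\|\le3d^{3/2}\sigma_T(Y)\,\alpha.\tag{7}$$

**Polynomial approximation.** The $p$th forward difference of $\varphi$ is an average of $d$-fold differences of $Y$, along the $u_i$ and $p$ of the $w_j$. Each $w_j$ has size at most $2dN\le M/(4d^4)$. By (4), this forward difference has norm at most $\eta(2d^2)^{-p}\prod_{i\in B}\sqrt{s_i/M}$.

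Let $\pi$ be the polynomial of degree less than $p$ that interpolates $\varphi$ at $0,\dots,p-1$. In Newton's formula, the remainder at $j$ is a combination of $p$th forward differences with nonnegative coefficients summing to $\binom jp$. For $j\le d^2$ we have $\binom jp\le d^{2p}$. Since $N\le M/4$,

$$\|\varphi(j)-\pi(j)\|\le\eta\,2^{-p}\prod_{i\in B}\sqrt{s_i/M}\le2^{-d}\eta\,\alpha.\tag{8}$$

**Extrapolation.** The polynomial $\pi(x^2)$ has degree less than $2d$, so

$$\sum_{i=-d}^d(-1)^i\binom{2d}{d+i}\pi(i^2)=0.$$

The central coefficient is the largest, and therefore $\|\pi(0)\|\le2\sum_{i=1}^d\|\pi(i^2)\|$. Since $\varphi(0)=\pi(0)$, equations (7) and (8) give

$$\|\varphi(0)\|\le6d^{5/2}\big(\sigma_T(Y)+2^{-d}\eta\big)\prod_{i\in B}\Big(10d^{5/2}\sqrt{s_i/M}\Big).$$

Combining the two choices of $U$ costs a factor $\sqrt2$. As $60\sqrt2\le d$, this proves (5). □

## B PROPAGATION THROUGH ONE SUBLAYER

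A *phase* is a function $Q(x)=\xi^{\mathsf T}x+\tau\|x\|^2$ with real coefficients. We call $\tau$ its *radial frequency*. Throughout this appendix, $g$ and $g'$ are independent standard Gaussian vectors.

### B.1 Replacing units by phases

**Lemma 10 (Trigonometric form).** *There is $1\le K\le(S/r)^{O(h)}$ and a map $\widetilde F$ on $\mathbb R^D$ whose coordinates are finite sums $\operatorname{Re}\sum_jc_je^{iQ_j(x)}$ with $\sum_j|c_j|\le K$, such that for every $k$,*

$$\widetilde F\big(C_{\ell-1}(k)+\mathbb B_{3r/4}\big)\subseteq C_\ell(k)+\mathbb B_{r/8}.\tag{9}$$

*Proof.* Formula (1) defines $F_\ell$ on all of $\mathbb R^D$, with coordinates bounded by $S^2$. Put $\delta=r^2/(32S^2)$ and $\bar F(x)=\mathbb EF_\ell(x+\delta g)$. By Chebyshev's inequality, $\delta g\notin\mathbb B_{r/4}$ has probability at most $16D\delta^2/r^2$. Conditioning on the complementary event changes each coordinate of the mean by at most $2S^2$ times this probability, which is less than $r/16$. By (2) and convexity, $\bar F$ satisfies (9) with $r/16$ in place of $r/8$.

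It remains to approximate each smoothed term $\psi$ within $r/(16S)$ on the cube. We may assume that its matrix $W$ has $h'\le\min\{h,D\}$ orthonormal rows. The function $\psi$ is bounded by $S$, is $(S/\delta)$-Lipschitz, and is invariant under orthogonal maps fixing these rows. Let $e_\perp$ be a unit vector orthogonal to the rows, or zero if none exists. Then $\psi(x)=\Phi(Wx,\|x\|^2)$, where

$$\Phi(a,t)=\psi\Big(W^{\mathsf T}a+\sqrt{\max\{0,t-\|a\|^2\}}\;e_\perp\Big).$$

The relevant arguments lie in $[-9D,9D]^{h'+1}$. There $\Phi$ is $\frac12$-Hölder with constant $(S/r)^{O(1)}$. Extend it periodically by reflection. Its product Fejér mean of order $j$ has uniform error at most $(S/r)^{O(1)}j^{-1/2}$. This mean has at most $(2j+1)^{h'+1}$ coefficients, each bounded by $S$. Taking $j=(S/r)^{O(1)}$ and summing over the terms proves the claim. □

We now fix $c_0$ so that $d\ge1600$ and $2^d\ge16KD/r$. Put

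$$t_0=r^2/d^3,\qquad\tau_0=8/(t_0D),\qquad\rho=r/d^2.$$

These choices give $\tau_0\rho^2D=8/d\le1/200$.

### B.2 Removing large radial frequencies

Let $t$ have the Gamma density $t^{d-1}e^{-t/t_0}/((d-1)!\,t_0^d)$, independently of $g$ and $g'$.

**Lemma 11 (Noise of random variance).** *If $D\ge4d$ and $Q$ has radial frequency $|\tau|\ge\tau_0$, then $|\mathbb Ee^{iQ(x+\sqrt t\,g')}|\le2^{-d}$ for every $x$.*

*Proof.* By conjugation, assume $\tau>0$. For fixed $t$, the Gaussian expectation equals

$$e^{iQ(x)}(1-2i\tau t)^{-D/2}\exp\left(-\frac{t\,\|\nabla Q(x)\|^2}{2(1-2i\tau t)}\right).$$

This is holomorphic in $t$ on the sector $0\le\arg t\le\pi/4$. There $t/(1-2i\tau t)=(1/t-2i\tau)^{-1}$ has nonnegative real part. The expression therefore has modulus at most $(1+2\tau\operatorname{Im}t)^{-D/2}$.

The Gamma density decays exponentially in the sector, so we may rotate the integral over $t$ to the ray $\arg t=\pi/4$. Its modulus is at most

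$$\frac1{(d-1)!\,t_0^d}\int_0^\infty\frac{s^{d-1}\,\mathrm ds}{(1+\tau s)^{D/2}}=\frac{(\tau t_0)^{-d}}{\prod_{j=1}^d(D/2-j)}\le(\tau t_0D/4)^{-d}\le2^{-d}.\qquad\square$$

### B.3 A chain rule for random differences

**Lemma 12 (Local holomorphic composition).** *Let $u_1,\dots,u_d$ be independent batches, let $\beta_i>0$, and write $\beta_B=\prod_{i\in B}\beta_i$. Let $G$ be a complex function on subsets of $[m]$ with $|G|\le1$.*

*Suppose each $T$ has a map $\omega$ into a finite-dimensional complex normed space, with $\omega(T)=0$, and a holomorphic function $\Gamma$ on its open unit ball, with $|\Gamma|\le2$. Suppose that whenever $|\omega(U)|<1$,*

$$G(U)=\Gamma(\omega(U)),\qquad\mathbb E|\Delta_B\omega(U)|^2\le\beta_B^2\quad(\varnothing\ne B\subseteq[d]).\tag{10}$$

*Then $\|\Delta_AG(T)\|_{L^2}\le d^{3|A|}\beta_A$ for all $T$ and all $A\subseteq[d]$.*

*Proof.* We induct on $a=|A|$, simultaneously for all $T$. The case $a=0$ is the bound on $G$. Fix $T$ and its pair $\omega,\Gamma$. Call a nonempty $B\subseteq A$ *heavy* if $|\Delta_B\omega(T)|>(10d)^{-|B|}$.

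**A heavy set exists.** The event that $B$ is heavy depends only on $(u_i)_{i\in B}$. By (10), it has probability at most $(10d)^{2|B|}\beta_B^2$. Condition on these batches and expand

$$\Delta_AG(T)=\sum_{B'\subseteq B}\pm\,\Delta_{A\setminus B}G(T\cup u_{B'}).$$

By induction, the conditional $L^2$ norm is at most $2^{|B|}d^{3(a-|B|)}\beta_{A\setminus B}$. Summing over $B$, the heavy events contribute at most

$$d^{3a}\beta_A\big((1+20/d^2)^a-1\big)\le\tfrac12d^{3a}\beta_A.$$

**No set is heavy.** Call this event $\mathcal L$. On $\mathcal L$, every $B\subseteq A$ satisfies

$$|\omega(T\cup u_B)|\le\sum_{\varnothing\ne B'\subseteq B}|\Delta_{B'}\omega(T)|\le e^{1/10}-1<e^{-2}.$$

We may therefore expand $\Gamma(\omega)=\sum_j\Gamma_j[\omega,\dots,\omega]$ at all these points, with $\Gamma_j$ symmetric and $j$-linear. Cauchy's estimate bounds each homogeneous part by $2$ on the unit ball. Polarization increases the norm by at most $j^j/j!$ (Mujica, 1986), so $\|\Gamma_j\|\le2e^j$.

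Telescoping one difference at a time gives the product rule

$$\Delta_A\Gamma_j[\omega,\dots,\omega](T)=\sum_{(B_1,\dots,B_j)}\Gamma_j\big[\Delta_{B_1}\omega(U_1),\dots,\Delta_{B_j}\omega(U_j)\big].$$

The sum runs over the $j^a$ ordered partitions of $A$ with empty parts allowed, and $U_i=T\cup u_{B_1\cup\dots\cup B_{i-1}}$.

To bound one summand, replace $\mathbf 1_{\mathcal L}$ by the larger product $\prod_i\mathbf 1\{|\omega(U_i)|<e^{-2}\}$. Integrate its square over the batches in $B_j$, then those in $B_{j-1}$, and so on. By (10), each nonempty part contributes at most $\beta_{B_i}$ to the $L^2$ norm. Each empty part contributes at most $e^{-2}$, and at least $j-a$ parts are empty. Using $j^a\le a^ae^{j/2}$, we obtain

$$\|\mathbf 1_{\mathcal L}\Delta_AG(T)\|_{L^2}\le2e^{2a}\beta_A\sum_{j\ge1}j^ae^{-j}\le4(e^2a)^a\beta_A\le\tfrac12d^{3a}\beta_A.$$

The two contributions complete the induction. □

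### B.4 Noise built from other states

Let $y$ be a selection of scale $M\ge d^6$, and take $\nu$ from Lemma 2. Define the matrix

$$\Lambda(T)=\rho\Big[\big(\sqrt{\nu(U)}\;y(T\cup U)\big)_{U\subseteq[m]}\;\Big|\;I_D\Big].$$

Since $y$ takes values in $[-3,3]^D$, each row has squared norm at most $10\rho^2$.

**Lemma 13 (Smoothing one phase).** *Let $Q$ have radial frequency $|\tau|\le\tau_0$ and arbitrary linear part. Put $G(T)=\mathbb Ee^{iQ(y(T)+\Lambda(T)g)}$. For every $T$ and all batch sizes $1\le s_i\le M/d^6$,*

$$\|\Delta_{[d]}G(T)\|_{L^2}\le\prod_{i=1}^d\Big(\frac{50d^{11}}r\sqrt{s_i/M}\Big).$$

*Proof.* We verify Lemma 12 with $\beta_i=(50d^6/\rho)\sqrt{s_i/M}$. Fix $T$, and set

$$\zeta=\nabla Q(y(T)),\qquad V=\|\Lambda(T)^{\mathsf T}\zeta\|,\qquad\omega(U)=\big(y(U)-y(T),\,\Lambda(U)-\Lambda(T)\big).$$

On complex vector–matrix pairs, use the norm

$$|(a,E)|^2=100\left(\frac{|\zeta^{\mathsf T}a|^2+\|E^{\mathsf T}\zeta\|^2}{(1+V)^2}+\frac{\|a\|^2+\|E\|_{\rm F}^2}{\rho^2D}\right).\tag{11}$$

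**The holomorphic function.** Put $H=\Lambda(T)+E$, $J=2i\tau H^{\mathsf T}H$, and $p=H^{\mathsf T}(\zeta+2\tau a)$. All transposes are without conjugation. Define

$$\Gamma(a,E)=e^{i(Q(y(T))+\zeta^{\mathsf T}a+\tau a^{\mathsf T}a)}\det(I-J)^{-1/2}\exp\big(-\tfrac12p^{\mathsf T}(I-J)^{-1}p\big).$$

On the unit ball, $\|H\|_{\rm F}\le3.3\rho\sqrt D$, so $J$ has trace norm less than $1/9$. The determinant factor is $\exp(\frac12\sum_{j\ge1}\operatorname{tr}J^j/j)$ and has modulus at most $e^{1/16}$. Also $\|(I-J)^{-1}-I\|_{\rm op}\le1/8$. Thus $\Gamma$ is holomorphic there. The Gaussian integral formula gives $G(U)=\Gamma(\omega(U))$ whenever $|\omega(U)|<1$.

The vector $p$ is within $(1+V)/9$ of the real vector $\Lambda(T)^{\mathsf T}\zeta$, whose norm is $V$. Hence

$$\operatorname{Re}\,p^{\mathsf T}(I-J)^{-1}p\ge V^2-\Big(\frac29+\frac1{81}+\frac18\cdot\frac{100}{81}\Big)(1+V)^2\ge V^2-\frac25(1+V)^2.$$

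Moreover, $|\zeta^{\mathsf T}a|\le(1+V)/10$ and $|\tau|\|a\|^2\le10^{-4}$. It follows that

$$\log|\Gamma|\le\frac{1+V}{10}+10^{-4}+\frac1{16}-\frac{V^2}2+\frac{(1+V)^2}5<0.6.$$

Thus $|\Gamma|\le2$, however large $V$ is.

**The increments.** Let $|\omega(U)|<1$ and $Y=\zeta^{\mathsf T}y$. This function is $(M,\|\zeta\|_1)$-smooth, and $2^{-d}\|\zeta\|_1\le\|\zeta\|$. By the definition of $\Lambda$,

$$\rho^2\big(\sigma_U(Y)^2+\|\zeta\|^2\big)=\|\Lambda(U)^{\mathsf T}\zeta\|^2\le4(1+V)^2.$$

Therefore $\sigma_U(Y)+\|\zeta\|\le3(1+V)/\rho$.

Evaluate (11) at $\Delta_B\omega(U)$. The first numerator is $(\Delta_BY(U))^2+\rho^2\sigma_U(\Delta_BY)^2$. By Lemma 2, the first fraction has expectation at most $9\epsilon_B^2/\rho^2$. Applying the same lemma to each coordinate of $y$ bounds the expectation of the second fraction by $16\epsilon_B^2/\rho^2$. Thus $\mathbb E|\Delta_B\omega(U)|^2\le(50\epsilon_B/\rho)^2\le\beta_B^2$, and Lemma 12 applies. □

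### B.5 Proof of Proposition 3

If $M<d^6$, the new scale is less than one and (4) is vacuous. Otherwise, let $y$ be the given selection and put

$$X(T)=y(T)+\Lambda(T)g+\sqrt t\,g'.$$

Let $\widetilde F_0$ retain the terms of $\widetilde F$ with $|\tau|\le\tau_0$. Define $y'(T)=\mathbb E\widetilde F_0(X(T))$.

**Containment.** Since $\mathbb Ee^{t/(2t_0)}=2^d$, the event $t>4dt_0$ has probability at most $2^{-d}$. Conditional on any smaller $t$, each coordinate of $X(T)-y(T)$ is a centered Gaussian of variance at most $5r^2/d^2$. Consequently,

$$\Pr\big[X(T)-y(T)\notin\mathbb B_{r/4}\big]\le2^{-d}+2De^{-d^2/160}\le2^{1-d}.$$

Conditional on the complementary event, the mean of $\widetilde F(X(T))$ lies in $C_\ell(k^T)+\mathbb B_{r/8}$, by (9) and convexity. Removing the conditioning changes each coordinate by at most $4K2^{-d}$. Removing the large radial frequencies changes it by at most $K2^{-d}$, by Lemma 11. Since $r/8+5K2^{-d}<r/2$, the map $y'$ is a selection at boundary $\ell$.

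**Smoothness.** Condition on $t$ and $g'$. Translating a phase changes its linear part and adds a real constant, but preserves its radial frequency. Lemma 13 therefore applies to every retained term. Averaging, summing, and using $K\le2^d$ gives, for each coordinate $a$,

$$\|\Delta_{[d]}y'_a(T)\|_{L^2}\le K\prod_{i=1}^d\Big(\frac{50d^{11}}r\sqrt{s_i/M}\Big)\le\prod_{i=1}^d\Big(\frac{d^{12}}r\sqrt{s_i/M}\Big).$$

This holds for all $s_i\le M/d^6$, and in particular for $s_i\le Mr^2/d^{24}$. It is (4) at the required scale. □

## C THE RMS–SiLU CONSTRUCTION

### C.1 Proof of Lemma 4

The *mass* of a trigonometric polynomial is the sum of the absolute values of its coefficients. It is submultiplicative.

**Premise tests.** For a conjunction of literals $z_i=\varepsilon_i$, indexed by $I$ with $|I|\le b$, define

$$\Pi(x)=\prod_{i\in I}\cos^2\big(\pi(x_i-\varepsilon_i)/4\big).$$

It takes values in $[0,1]$ and has mass at most one. Let $x\in z+\mathbb B_{2r}$. If the conjunction holds at $z$, then $\Pi(x)\ge1-b(\pi r/2)^2>0.96$. Otherwise one factor is at most $(\pi r/2)^2<0.04$.

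**Amplification.** We use the majority amplification familiar from robust polynomials (Buhrman et al., 2007). Let $j_0$ be the least odd integer at least $\log_2(256t/r)$, and put $A(p)=\Pr[\mathrm{Bin}(j_0,p)>j_0/2]$. Then $A(\Pi)$ has mass at most $3^{j_0}$. It is within $2^{j_0}(0.04)^{j_0/2}\le2^{-j_0}$ of the conjunction's truth value.

Fix an output coordinate. Let $P(x)$ be the expected output of its tree when each query is answered positively with probability $A(\Pi(x))$. On $z+\mathbb B_{2r}$, its error is at most $2t2^{-j_0}\le r/128$. It is a trigonometric polynomial in at most $2^tb$ coordinates, with mass at most $K_0=(4\cdot3^{j_0})^t$ and frequencies of $\ell_1$ norm at most $2tj_0b$. Since $b\le r^{-2}$, all these quantities are $(t/r)^{O(t)}$.

**Hidden units.** We sparsify by sampling, as in Barron (1993). Write $P$ as a nonnegative combination of shifted cosines, and sample terms in proportion to their coefficients. Both $P$ and its unbiased sample average are $2K_0tj_0b$-Lipschitz in the maximum norm. Apply Hoeffding's inequality on a grid of mesh $r/(1024K_0tj_0b)$ in $[-2,2]^{2^tb}$. A union bound shows that $(t/r)^{O(t)}$ samples suffice for uniform error $r/128$.

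Approximate each sampled cosine by piecewise linear interpolation on the range of its argument. The interpolant is a constant plus a combination of ReLUs. Replace each ReLU by $f_{\rm S}(\kappa u)/\kappa$, where $f_{\rm S}(u)=u/(1+e^{-u})$; this changes it by at most $1/\kappa$. With $(t/r)^{O(t)}$ units and weights of that magnitude, these two steps add error at most $r/128$. Call the resulting vector of outputs $\widehat P$.

**Normalization and the residual.** We use the normalization of the source paper. Take a protected coordinate of value $\sqrt{512D/r}$, stabilizer one, and gain $C_{\rm norm}/\sqrt{D+1}$, where $C_{\rm norm}^2=512D/r+D+1$. On the mutable cube,

$$\mathcal N(x)=\frac x{\sqrt{1+\|x\|^2/C_{\rm norm}^2}},\qquad\|x-\mathcal N(x)\|_\infty\le\frac{27D}{2C_{\rm norm}^2}<\frac r{32}.$$

Set $F(x)=x-\mathcal N(x)+\widehat P(\mathcal N(x))$. The term $-\mathcal N(x)$ takes two units per coordinate, because $f_{\rm S}(u)-f_{\rm S}(-u)=u$. For $x\in z+\mathbb B_r$, we have $\mathcal N(x)\in z+\mathbb B_{2r}$. The total error is at most $r/32+3r/128<r/16$. □

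### C.2 The seven blocks of the source paper

We use Lemma 14 of Anonymous (2026), together with the bounds in its proof. Let $r=1/(64(B'+1))$, where $B'\ge1$ bounds the variable occurrences in each premise. The normalization and gains of the read block are chosen from $r$. On radius-$r$ boxes, its attention sublayer adds to each premise register a number within $17r/16$ of the signed premise value, and changes nothing else. Its feed-forward sublayer accepts errors up to $33r/16$ in the premise registers and $r$ elsewhere. It returns the successor code within $r/16$.

**Slack of the source construction.** Take $r=r_{\rm sh}$ and boxes of radius $r/16$ at block boundaries. Perturbations of $r/4$ before and after attention leave errors at most $26r/16$ in the premise registers and $9r/16$ elsewhere. Both are accepted. The other six blocks are single feed-forward sublayers that map radius $r$ to radius $r/16$, by Lemma 13 of that paper. Hence (2) holds with slack $r_{\rm sh}/4$.

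*Proof of Corollary 6.* Use the read block above with $B'=\max\{a_{\max},\lceil\sqrt{B_{\rm src}}\rceil\}$. In Stages 2–7, each increment bit is the conjunction of one disjunction of phase bits and one conjunction of digit bits. Every other output is a constant, a copy, a conjunction, or a disjunction. All these gates have at most $B_{\rm src}$ literals, and a disjunction is a negated conjunction of literals.

Lemma 4 therefore applies with $t=2$, $b=B_{\rm src}$, and $r=1/(64(B'+1))\le1/(8\sqrt b)$. It uses the same normalization as the read block and $D\,B_{\rm src}^{O(1)}$ nonzero weights per stage. Each block maps its radius-$r$ box into the radius-$r/16$ box of the required successor, so the inclusions compose for every finite horizon. □
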